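# Synchronizing Slowly: The Limit Shape of Transient Information versus Synchronization Time for Periodic Binary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer inferring the phase of a known binary sequence of prime period $P$ needs $\tau$ symbols on average and accumulates a total uncertainty $\mathbf T$, the transient information. Feldman and Crutchfield plotted $\mathbf T$ against $\tau$ and enclosed the plot between two approximate linear bounds. We determine its limit as $P\to\infty$ in the coordinates $(\tau/P,\ \mathbf T/(P\log_2P))$. The upper edge follows their line up to $\tau/P=1/2$, drops discontinuously from $1/2$ to $5/18$, and then descends along a parabola. We also resolve the lower edge on the finer scale $\mathbf T/P$, for $\tau/P<1/4$ and for $\tau/P$ sufficiently close to its maximum $3/4$. In the second range the optimal lower bound is a continuous function that diverges logarithmically, although its derivative is integrable. All but a bounded part of its growth therefore occurs on a set of measure zero. Along the way we prove their empirical formulas for the maximum of $\tau$, for $P\ge28$.

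## I. Introduction

Suppose that two signals have the same period and take equally long, on average, to reveal their phase. Must they be equally confusing? Can an observer wait a very long time while hesitating between only two phases? Can the slowest signals also be the most confusing ones? And how much uncertainty is unavoidable when the wait is nearly as long as possible?

The quantities involved are the *transient information* $\mathbf T$ [1] and the *synchronization time* $\tau$ [2]. Feldman and Crutchfield [2] computed both for all binary sequences of period $P\le23$. From these data they inferred formulas for the largest $\tau$, which is about $3P/4$. They also proposed the approximate bounds

$$\tfrac12\tau+\tfrac12\mathbf E^2\ \lesssim\ \mathbf T\ \lesssim\ \mathbf E\left[\tau-\tfrac12(\mathbf E-1)\right],\qquad \mathbf E=\log_2P,$$

and found that the upper one fits period 18 well, while the lower one is loose. Later work extended $\tau$ to stochastic sources [3] and studied their rates of synchronization [4]. We know of no work that determines the optimal bounds for periodic sequences.

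We study the regime in which $\tau$ is proportional to $P$. The upper line turns out to be asymptotically optimal for $\tau\le P/2$, and too large by a factor between $9/5$ and $3$ beyond that point. The lower edge is more delicate. Near $\tau=3P/4$ it is governed by the continued fraction of a rotation number hidden in the sequence.

Section II expresses $\mathbf T$ and $\tau$ through repeated words, and Sec. III shows how a single long repeat controls $\tau$. Section IV derives the maximum of $\tau$ and the limit shape. Section V treats the lower edge, and Sec. VI summarizes the results and states what remains open.

## II. Measures of Synchronization

### A. Counting Repeated Words

Throughout, $w$ is a binary sequence of prime (that is, least) period $P\ge3$, and logarithms have base 2. A *window* is an interval of positions, considered up to translation by $P$. Let $\nu(i,L)$ be the number of phases at which one reads the same length-$L$ word as at phase $i$. The window $[i,i+L-1]$ is *synchronizing* if $\nu(i,L)=1$, and *repeated* otherwise. Let $r(L)$ count the repeated windows of length $L$, with $r(0)=P$.

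With $H(L)$ the block entropy, the definitions in Ref. [2] become

$$\mathbf T=\sum_{L\ge0}[\mathbf E-H(L)]=\frac1P\sum_{L\ge0}\sum_{i=0}^{P-1}\log\nu(i,L),\qquad \tau=\frac1P\sum_{L\ge0}r(L).\tag{1}$$

In particular, $\tau\le\mathbf T\le\mathbf E\tau$.

The number $C(L)$ of distinct length-$L$ words increases strictly from $C(0)=1$ until it reaches $P$ [5]. Hence $r(L)=0$ for $L\ge P-1$, and for smaller $L$,

$$r(L)\le\min\{P,\,2(P-C(L))\}\le\min\{P,\,2(P-1-L)\}.\tag{2}$$

If the longest repeated window has length $P-1-g$, summation gives

$$P\tau\le B_P-\sum_{j=1}^{g-1}\min\{P,2j\},\qquad B_P\equiv\frac{P(P-1)}2+\left\lfloor\frac{P^2}4\right\rfloor .\tag{3}$$

Now suppose we know some synchronizing windows, listed cyclically. Let the $j$th have length $L_j$ and start $\gamma_j$ positions after its predecessor starts. An observer is synchronized once it has read the next of them in full, so

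$$P\tau\le\sum_j\left(\gamma_jL_j+\tfrac12\gamma_j^2\right).\tag{4}$$

### B. A Linear Lower Bound

For $0\le\alpha<3/4$, let $F_P(\alpha)$ be the least $\mathbf T/P$ among sequences of prime period $P$ with $\tau\ge\alpha P$. Two elementary bounds are

$$\mathbf T\ge\tau+\tfrac12\mathbf E(\mathbf E-1),\tag{5}$$

$$\liminf_{P\to\infty}F_P(\alpha)\ge\alpha+\left(\alpha-\tfrac14\right)^2\log e\qquad(\alpha\ge\tfrac14).\tag{6}$$

To see them, note that $\mathbf E-H(L)$ is at least $r(L)/P$ and at least $\log(P/C(L))$. Thus

$$\mathbf T-\tau\ge\sum_L\left[\log\frac{P}{2C(L)}\right]_+,$$

and $C(L)\le2^L$ gives Eq. (5).

By Eq. (2), the lengths with $C(L)>P/2$ contribute at most $P/4$ to $\tau$. So at least $\tau-P/4$ lengths have $C(L)\le P/2$. Their values of $C$ are distinct, hence at most $P/2-j$ for $j=0,1,\ldots$ in turn. Summing $-\log(1-2j/P)\ge(2j/P)\log e$ gives Eq. (6).

## III. Methods

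### A. Difference Sequences

For a shift $0<d<P$, put $D_i=w_i\oplus w_{i+d}$. We say that $d$ has *defect* $[0,g]$ if $D_0=D_g=1$ and $D$ vanishes on $(g,P)$. Each residue class modulo $\gcd(d,P)$ contains an even number of 1's of $D$ per period. Therefore $g\ge\gcd(d,P)$.

A longest repeated word, of length $P-1-g$, occurs at two phases differing by some $d\le P/2$. After a change of origin, this $d$ has defect $[0,g]$. We call $(d,g)$ the *longest repeat*.

*If $d$ has defect $[0,g]$ and $2g<P$, then the following windows are synchronizing:*

$$\begin{gathered}[-g,d],\quad[0,d+g],\quad[g,d+2g],\\ [d-g,P],\quad[d,P+g],\quad[d+g,P+2g].\end{gathered}\tag{7}$$

Indeed, $D$ has just one run of at least $g$ zeros per period, and just one pair of 1's at distance $g$. So its windows $[-g,0]$, $[0,g]$ and $[g,2g]$ each identify the phase. One can compute $D$ on $[i,j]$ from $w$ on $[i,j+d]$, and also from $w$ on $[i+d,j+P]$. This proves the claim.

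Applying Eq. (4) to $[0,d+g]$ and $[d,P+g]$ gives, for $2g<P$,

$$P\tau\le\tfrac12P^2+d(P-d)+P(g+1).\tag{8}$$

### B. Chains

Suppose that $D$ vanishes on $(g,P)$ and that $g\ge\gcd(d,P)$. For $L\ge1$, link phase $i$ to phase $i+d$ whenever $[i,i+L-1]$ misses $[0,g]$ modulo $P$. The resulting classes are the *$L$-chains*. All phases in an $L$-chain carry the same length-$L$ word.

The phases with no outgoing link form an arc of length $\min\{P,g+L\}$, which meets every orbit of $i\mapsto i+d$. The chains are therefore paths, one ending at each point of this arc. A chain is a singleton exactly when its window meets both $[0,g]$ and $[d,d+g]$.

### C. The Synchronization Time from One Shift

*If $d$ has defect $[0,g]$, with $g\le d\le P/2$ and $2g<P$, then*

$$P\tau=\tfrac12P(P+1)+d(P-d)-Pg+X,\qquad0\le X\le6g^2.\tag{9}$$

*Moreover, $X=0$ if $g=1$, and also if*

$$2g<P-2d\le d/2.\tag{10}$$

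For example, $w=00100101$ and $d=3$ give $D=00001100$. So $g=1$ and $\tau=43/8$, as tabulated in Ref. [2].

To prove Eq. (9), put $t=g+L$. For $t\le P$, the number of length-$L$ windows meeting both $[0,g]$ and $[d,d+g]$ is $(t-d)_++(t-P+d)_+$. For larger $t$, all windows meet both. Every window missing one of the two arcs is repeated, and these windows number

$$\sum_{t=g}^P\left[P-(t-d)_+-(t-P+d)_+\right]=\tfrac12P(P+1)+d(P-d)-Pg.$$

Thus $X$ counts the repeated windows that meet both arcs. Each of them contains $[g,d]$ or $[d+g,P]$. By Eq. (7), a repeated window $[i,j]\supseteq[g,d]$ has $-g<i\le g$ and $d\le j<d+2g$, and cannot have both $i\le0$ and $j\ge d+g$. This leaves $3g^2$ possibilities. The second kind of window is counted in the same way.

If $g=1$, there are $L+1\le C(L)$ chains for $1\le L<P$. Different chains then carry different words, so $X=0$.

Now assume Eq. (10), and put $\Delta=P-2d$. We show that $[d+g,P]$ and $[g,d]$ are themselves synchronizing. Consider

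$$D'_i=w_i\oplus w_{i+\Delta}=D_{i+\Delta}\oplus D_{i+\Delta+d}.$$

Its only maximal runs of at least $g$ zeros occupy $(g-\Delta,d)$ and $(d+g,2d)$, and these have different lengths. The window $[d+g,P]$ of $w$ reveals the second run together with its two bounding 1's. It is therefore synchronizing.

Suppose the word on $[g,d]$ recurs at a shift $s\not\equiv0$. It reveals more than $g$ consecutive zeros of $D'$, on $[g,d-\Delta]$. Hence we may take either $|s|<\Delta$ or $d<s<d+\Delta$. In the latter case the new occurrence misses $[d,d+g]$, so the word also recurs at shift $s-d$. We may thus assume $0<|s|<\Delta$.

Both occurrences have length at least $\Delta$ and lie in $(g-\Delta,d+\Delta)$, where $w$ has period $\Delta$. So $w$ also has period $|s|$ there, and $D$ has period $|s|$ on $(g-\Delta,\Delta)$. First, $D_{|s|}=D_0=1$ forces $|s|\le g$. Then $g+|s|<\Delta$, so $D_{g+|s|}=D_g=1$. This contradicts the definition of the defect.

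## IV. Maximum $\tau$ and Maximum $\mathbf T$

### A. Maximum-$\tau$ Sequences

*For every $P\ge28$,*

$$\tau_{\max}=\frac{P-1}2+\frac1P\max_{\substack{0<d<P\\ \gcd(d,P)=1}}d(P-d).\tag{11}$$

Equivalently, $B_P-P\tau_{\max}$ is $0$ for odd $P$, is $1$ for $P\equiv0\pmod4$, and is $4$ for $P\equiv2\pmod4$. These are the three formulas inferred from data in Ref. [2].

Given $d\le P/2$ coprime to $P$, we can solve $w_i\oplus w_{i+d}=D_i$ with $D$ equal to 1 exactly at $0$ and $1$. The solution has prime period $P$ because $D$ does. (These are the Christoffel sequences; cf. Ref. [6].) By Eq. (9) they attain Eq. (11), and no sequence whose longest repeat has $g=1$ does better.

If the longest repeat has $g\ge3$, Eq. (3) gives $B_P-P\tau\ge6$. If $g=2$ and $d\ge2$, Eq. (9) gives $B_P-P\tau\ge P-24\ge4$. If $g=2$ and $d=1$, Eq. (8) gives $P\tau\le P^2/2+4P-1\le B_P-4$. This proves Eq. (11).

### B. The Limit Shape

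Define

$$U(\alpha)=\begin{cases}\alpha,&0\le\alpha\le\frac12,\\[2pt] \frac19\left(3\alpha+2-\sqrt{12\alpha-5}\right),&\frac12<\alpha\le\frac34.\end{cases}\tag{12}$$

*As $P\to\infty$, the set of points $(\tau/P,\ \mathbf T/(P\log P))$, over all binary sequences of prime period $P$, converges in the Hausdorff metric to*

$$\mathcal R=\{(\alpha,y):0\le\alpha\le\tfrac34,\ 0\le y\le U(\alpha)\}.$$

The curved part of the boundary is parametrized by

$$\alpha=\tfrac12-c+3c^2,\qquad y=\tfrac12-c+c^2,\qquad\tfrac13<c\le\tfrac12 .\tag{13}$$

It descends from $(1/2,5/18)$ to $(3/4,1/4)$.

We first show that every limit point $(\alpha,y)$ lies in $\mathcal R$. We already know that $y\le\alpha\le3/4$, so we may assume $\alpha>1/2$ and $y>1/4$.

Put $\sigma=P/\mathbf E$. A *stretch* is a window of length at least $P/\sqrt{\mathbf E}$ whose least period is at most $\sigma$, and which cannot be extended with that period. By the Fine–Wilf theorem [7], a word of length at least $s+s'$ with periods $s$ and $s'$ has period $\gcd(s,s')$. Distinct stretches therefore overlap in fewer than $2\sigma$ positions. So there are $O(\sqrt{\mathbf E})$ stretches per period, and their lengths $\lambda_jP$ satisfy $\sum_j\lambda_j\le1+o(1)$.

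In Eq. (1), the terms with $\nu\le\mathbf E$ or $L<P/\sqrt{\mathbf E}$ contribute $o(P\mathbf E)$ to $\mathbf T$. Any other window carries a word with two occurrences less than $\sigma$ apart, and so lies in a stretch. Consequently

$$\frac{\mathbf T}{P\mathbf E}\le\frac12\sum_j\lambda_j^2+o(1).$$

Pass to a subsequence along which $\max_j\lambda_j\to1-c$. Then $y\le(1-c)/2$, which forces $c<1/2$. Furthermore,

$$y\le\tfrac12\left[(1-c)^2+c^2\right]=\tfrac12-c+c^2.$$

Now let $d=o(P)$ be the period of the longest stretch. It has a defect $[0,g]$ with $g=cP+o(P)$. The first three windows of Eq. (7) have lengths $cP+o(P)$ and spacings $P-2g$, $g$, $g$. By Eq. (4),

$$\alpha\le c+\tfrac12\left[(1-2c)^2+2c^2\right]=\tfrac12-c+3c^2.\tag{14}$$

So $c$ is at least the parameter that Eq. (13) assigns to $\alpha$. Since $\frac12-c+c^2$ decreases on $[0,\frac12]$, we obtain $y\le U(\alpha)$.

### C. Sequences that Fill the Limit Shape

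It remains to approach, along all large $P$, each point of a dense subset of $\mathcal R$. Take $y=\beta U(\alpha)$ with $0<\beta<1$ and $\alpha\notin\{0,\frac12,\frac34\}$. Let $s$ be the least odd integer above $P^{1-\beta}$, and write $b_t=0^{t-1}1$.

Our sequences consist of blocks $b_t$ with $s\le t=o(P)$. A window containing a 1 then has $\nu\le P/s$. Inside a power $b_s^k$ of length proportional to $P$, shifting by multiples of $s$ shows that all but $o(P^2)$ windows have $\log\nu=(\beta+o(1))\mathbf E$.

For $\alpha<1/2$, begin with $b_s^k$, where $ks=\sqrt{2\alpha}\,P+o(P)$. Append $b_{s+1},b_{s+2},\ldots$ for as long as they fit, and lengthen the last block to reach length $P$. Each appended block, with the 1 before it, is synchronizing. So all but $o(P^2)$ repeated windows lie inside $b_s^k$. This gives $\tau/P\to\alpha$ and $\mathbf T/(P\mathbf E)\to\beta\alpha$.

For $\alpha>1/2$, take $c$ from Eq. (13), and choose $t\in(s,2s]$ with $2t\equiv P\pmod s$. Use the length-$P$ word

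$$b_s^k\,b_t\,b_s^j\,b_t,\qquad ks=(1-c)P+o(P),\quad js=cP+o(P).$$

Its prime period is $P$ because $k>j$. A word containing $1b_t$ occurs at most twice, so

$$\frac{\mathbf T}{P\mathbf E}\to\frac\beta2\left[(1-c)^2+c^2\right]=\beta U(\alpha).$$

The word $b_s^{k-1}$ is repeated, and so is $b_s^jb_tb_s^j$. In units of $P$, and up to $o(1)$, they occupy $[0,1-c]$, $[1-2c,1]$ and $[1-c,1+c]$. An observer must read to the end of whichever of these began most recently. Averaging gives the expression in Eq. (14) as a lower bound on $\liminf\tau/P$. The derivation of Eq. (14), with $d=s$, gives the matching upper bound. Thus $\tau/P\to\alpha$, completing the proof.

## V. Minimum $\mathbf T$ at a Given $\tau$

### A. A Variational Formula

The lower edge of $\mathcal R$ is flat because the least $\mathbf T$ is only of order $P$ when $\alpha<3/4$. To resolve it, we replace the shift $d$ by a rotation of the circle.

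Let $0\le x\le\frac12$ and $0<\ell\le1$. For $z\in\mathbb R/\mathbb Z$, link the integers $j$ and $j+1$ when $z+jx\notin[0,\ell)$. Let $N(z)$, possibly infinite, be the size of the component of $0$. It is nonincreasing in $\ell$. For $0\le h\le1$, define

$$K(x,\ell)=\int_0^1\log N(z)\,dz,\qquad\Phi(x,h)=\int_h^1K(x,\ell)\,d\ell,\tag{15}$$

$$A(x,h)=\int_h^1\left[1-(\ell-x)_+-(\ell-1+x)_+\right]d\ell.\tag{16}$$

The last integrand is the measure of $\{N\ge2\}$. Finally, for $\alpha<3/4$, put

$$f(\alpha)=\min\{\Phi(x,h):A(x,h)\ge\alpha\}.\tag{17}$$

If the orbit of $z$ avoids $0$ and $\ell$, then $N(z)$ is continuous in $x$, with values in $[1,\infty]$. By Fatou's lemma $\Phi$ is lower semicontinuous. Hence the minimum exists, and $f$ is nondecreasing and left-continuous.

The main result of this section is as follows. *There is a constant $\alpha_1\in(\frac12,\frac34)$ such that every binary sequence of prime period $P$ with $(\tau-\frac12)/P\ge\alpha_1$ satisfies*

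$$\mathbf T\ge P\,f\!\left(\frac{\tau-1/2}{P}\right).\tag{18}$$

*This bound is asymptotically optimal, and so is $\mathbf T\ge\tau$ below $P/4$:*

$$\lim_{P\to\infty}F_P(\alpha)=\begin{cases}\alpha,&0\le\alpha<\frac14,\\ f(\alpha),&\alpha_1<\alpha<\frac34.\end{cases}\tag{19}$$

*The function $f$ is continuous on $(\frac12,\frac34)$, and as $\epsilon\to0$,*

$$f\left(\tfrac34-\epsilon\right)=\frac18\log\frac4{e\epsilon}+O\!\left(\sqrt\epsilon\,\log\frac1\epsilon\right).\tag{20}$$

*Nevertheless, its almost-everywhere derivative satisfies*

$$\int_{\alpha_1}^{3/4}f'(\alpha)\,d\alpha<\infty.\tag{21}$$

Below we write $\delta=1-2x$ and $\alpha=\frac34-\epsilon$. For $h\le x$ one has $A=\frac12+x(1-x)-h$, and in particular $A(x,x)\le\frac12$. So for $\alpha>\frac12$ the constraint in Eq. (17) forces $h<x$ and reads

$$\tfrac14\delta^2+h\le\epsilon.\tag{22}$$

Equality holds at a minimizer, since otherwise $h$ could be increased.

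### B. Rotations and Farey Intervals

Each finite component has exactly one point in $[0,\ell)$, so $\int dz/N\le\ell$. By Jensen's inequality, $K(x,\ell)\ge\log(1/\ell)$.

For exact values we use Slater's three-gap theorem [8, 9], in the following form. Let $x\in[a/m,b/n]\subseteq[0,1]$ with $bm-an=1$. Put $u=mx-a$ and $v=b-nx$, so that $nu+mv=1$. If $\max(u,v)\le\ell\le u+v$, then $N$ takes the values $m$, $n$ and $m+n$ on sets of measure

$$m(\ell-u),\qquad n(\ell-v),\qquad(m+n)(u+v-\ell).\tag{23}$$

Start from $[0/1,1/1]$, and repeatedly split at the mediant, keeping the part that contains $x$. Each step subtracts the smaller of $u,v$ from the larger. The ranges of $\ell$ belonging to successive *stages* therefore abut, and each has length $\min(u,v)$.

Within a stage, $N\ell\le(u+v)/\min(u,v)$. If the ratio of the larger to the smaller of $u,v$ is the golden mean $\varphi$, it stays so at all later stages. In that case

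$$K(x,\ell)\le\log(1/\ell)+2\qquad\text{for all }\ell\le u+v.\tag{24}$$

Like the Brjuno function [10], $\Phi(\cdot,0)$ is lower semicontinuous and infinite at the rationals. The Brjuno function has local minima at numbers whose continued fractions end in 1's [11–13]. This suggested the following comparison, although we use no theorem about that function.

Let $p/q\in(0,\frac12)$ be the mediant of the Farey interval $[a/m,b/n]$. Put

$$x^*=\frac{p\varphi+b}{q\varphi+n},\qquad\text{so that}\qquad\frac1{3q^2}\le x^*-\frac pq\le\frac1{q^2},\quad x^*<\frac12 .$$

*If $|x-p/q|\le1/q^2$ and $h\le2/q$, then*

$$\Phi(x^*,h)+\int_h^{2/q}\left[K(x,\ell)-\log\frac1\ell\right]d\ell\le\Phi(x,h)+\frac{10}q,\tag{25}$$

$$\Phi(x^*,0)\le\Phi(x,h)+O\!\left(\frac{\log q}q\right).\tag{26}$$

Every such $x$ lies in $[a/m,b/n]$ and has $u,v<2/q$ there. So for $\ell\ge2/q$, the function $K$ is continuous and piecewise linear, and is given by this stage or an earlier one. At a stage with denominators $m,n$, Eq. (23) yields

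$$\left|\frac{\partial K}{\partial x}\right|=\left|m^2\log\left(1+\frac nm\right)-n^2\log\left(1+\frac mn\right)\right|\le mn\log e.$$

Now $mn\min(u,v)$ is at most $m$ if $u\le v$, and at most $n$ otherwise. In either case that bound is the increase of $m+n$ at the next step. The sum over the relevant stages is thus at most $2q$, and so $\int_{2/q}^1|\partial K/\partial x|\,d\ell\le3q$. It follows that

$$\Phi(x^*,2/q)\le\Phi(x,2/q)+6/q.$$

For $x^*$, the stage $[p/q,b/n]$ has $v/u=\varphi$, and before that stage $N\le q$. Together with Eq. (24), this gives $K(x^*,\ell)\le\log(1/\ell)+2$ for all $\ell\le2/q$. Equations (25) and (26) follow by integration.

### C. Growth of $f$

Let $\delta>0$ be small. The range $\delta\le\ell\le1-x$ is covered by the stages $[j/(2j+1),1/2]$. These have $n=2$, $v=\delta$, $u=x-j\delta$ and $m=(1-2u)/\delta$.

By Eq. (23), $N=2$ on a set of measure $2(\ell-\delta)$. Elsewhere $N$ lies between $(1-2\ell)/\delta$ and $(1-2\ell)/\delta+4$. Hence, for $\delta\le\ell<\frac12$,

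$$K(x,\ell)=2\ell+(1-2\ell)\log\frac{1-2\ell}\delta+O\!\left(\delta\log\frac1\delta\right).$$

Also, $K\le\log3$ on $[\frac12,1-x]$, and $K=2(1-\ell)$ on $[1-x,1]$. Integrating, for $\delta\le\mu\le\frac14$,

$$\Phi(x,\mu)=\frac{(1-2\mu)^2}4\log\frac1\delta+\frac12-\frac{\log e}8+O\!\left(\mu\log\frac1\mu\right).\tag{27}$$

For $\delta=0$ the left side is infinite.

A pair satisfying Eq. (22) has $\delta,h\le2\sqrt\epsilon$. Taking $\mu=2\sqrt\epsilon$ in Eq. (27) gives the lower bound in Eq. (20).

For the upper bound, take $h=0$ and $\delta=1/(2j+2\varphi+1)$, with $j$ the least integer for which $0<\delta\le2\sqrt\epsilon$. Then $\delta=2\sqrt\epsilon\,(1-O(\sqrt\epsilon))$, and the stage $[j/(2j+1),1/2]$ has $u/v=\varphi$. By Eq. (24), the range $\ell\le\delta$ contributes $O(\delta\log(1/\delta))$. Equation (27) with $\mu=\delta$ now completes the proof of Eq. (20).

Halving $\delta$ adds $\frac14-o(1)$ to the right side of Eq. (27). So for all small $\epsilon$,

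$$\delta\le\sqrt\epsilon\ \text{ and }\ h\le2\sqrt\epsilon\quad\Longrightarrow\quad\Phi(x,h)>f\left(\tfrac34-\epsilon\right).\tag{28}$$

### D. The Lower Bound

Let $(d,g)$ be the longest repeat of $w$, and put $x=d/P$ and $h=g/P$. Identify the phases with arcs of length $1/P$. The sizes of the $L$-chains are then the values of $N$ at $\ell=(g+L)/P$. Therefore

$$\mathbf E-H(L)\ge K\left(x,\frac{g+L}P\right)\qquad(0\le L\le P-g).$$

The case $L=0$ is included because $g\ge\gcd(d,P)$ gives $N\le P$. Since $K$ is nonincreasing in $\ell$, summation yields $\mathbf T\ge P\,\Phi(x,h)$.

Let $\alpha=(\tau-\frac12)/P=\frac34-\epsilon$, with $\epsilon$ small. We must show that $\Phi(x,h)\ge f(\alpha)$.

Since $\tau\le P-g$, we have $2g<P$. Equation (3) then gives $P\tau\le3P^2/4-g^2$, so $h\le\sqrt\epsilon$. If $\delta\le\sqrt\epsilon$, Eq. (28) finishes the argument.

Suppose instead that $\delta>\sqrt\epsilon$. Equation (8) gives $\delta^2\le4\epsilon+8h$. For small $\epsilon$ this implies $\delta\le1/5$ and $g\le d$. Equation (9) now applies, and reads

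$$\alpha=A(x,h)+X/P^2 .$$

Hence $h\le\epsilon+6h^2\le7\epsilon$, and so $2h<\delta\le1/5$. This is exactly condition (10). Thus $X=0$, so $A(x,h)=\alpha$ and $\Phi(x,h)\ge f(\alpha)$. Equation (18) is proved.

### E. Minimum-$\mathbf T$ Sequences

*For irrational $x\in(0,\frac12)$ and $0<h<1$, there are sequences of every large prime period $P$ with*

$$\tau/P\to A(x,h),\qquad\mathbf T/P\to\Phi(x,h).\tag{29}$$

Put $d=\lfloor xP\rfloor$, $g=\lfloor hP\rfloor$ and $k=\lceil\sqrt P\rceil$. Let $N_L(i)$ be the size of the $L$-chain of $i$. Because $x$ is irrational, there is a constant $R$ such that, for large $P$, we have $N_1\le R$ and the multiples $jd$ with $|j|\le R$ are distinct modulo $P$. Define $w$ by giving each 1-chain an independent fair bit.

Call $i$ *free* for a shift $s$ if $i$ and $i+s$ lie in different 1-chains. For $k$ consecutive free positions, the equations $w_i=w_{i+s}$ form a loopless multigraph on the 1-chains, with $k$ edges and degrees at most $2R$. Its spanning forest has at least $k/(2R)$ edges. So all the equations hold with probability at most $2^{-k/(2R)}$. By a union bound over the $P^2$ choices of start and shift, we can fix $w$ so that this never happens.

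Suppose the windows of length $L$ at $i$ and $i+s$ agree, where $2k<L\le P$ and $s\not\equiv0$. Then $s\equiv\pm jd$ with $0<j<R$, since otherwise every position is free. Exchanging the windows if necessary, take $s=jd$. The free positions form the union of the arcs $[0,g]-td$ for $0\le t<j$, each longer than $k$. So none survives when $k$ positions are trimmed from each end of the first window. The two trimmed windows therefore belong to one chain, and

$$N_L(i)\le\nu(i,L)\le N_{L-2k}(i+k).$$

Taking $L=P-g+2k$ shows that the prime period is $P$. The lengths $L\le2k$ contribute $o(P)$ to both quantities in Eq. (1). For the remaining lengths, monotonicity in $\ell$ and bounded convergence give Eq. (29).

For $h\ge1-x$ we have $A=\Phi=(1-h)^2$, which can be any number in $(0,\frac14)$. Together with $\mathbf T\ge\tau$, this proves the first line of Eq. (19).

Now let $\frac12<\alpha<\frac34$, and let $(x,h)$ be a minimizer. We claim that there are pairs $(x',h')$, with $x'$ irrational, $h'>0$ and $A(x',h')>\alpha$, for which $\Phi(x',h')$ is arbitrarily close to $f(\alpha)$. If $x=p/q$ in lowest terms, finiteness of $\Phi$ forces $h\ge1/q$. In particular $x<\frac12$.

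If $h=0$, then $x$ is irrational. Apply Eq. (26) to convergents $p/q>x$ with $q\to\infty$, and take $x'=x^*$ with $h'$ sufficiently small.

If $h>0$, choose a Farey interval with $a/m\le x<b/n$, $u<h$ and $v\le h$. For rational $x$, take $a/m=x$. These inequalities persist for $x'$ slightly larger than $x$, so $N\le m+n$ for all $\ell\ge h$. Bounded convergence gives $\Phi(x',h)\to\Phi(x,h)$ as $x'\downarrow x$, while $A(x',h)>\alpha$.

The claim shows that $f$ is right-continuous, and hence continuous. With Eq. (29) it gives $\limsup F_P(\alpha)\le f(\alpha)$. For $\alpha>\alpha_1$ and large $P$, Eq. (18) gives $F_P(\alpha)\ge f(\alpha-\frac1{2P})$. This proves the second line of Eq. (19).

### F. Singular Growth

We prove Eq. (21) in three steps. For each $\alpha\in(\alpha_1,\frac34)$ fix a minimizer $(x,h)$, taking $\alpha_1$ close enough to $\frac34$.

*Minimizers avoid rationals.* There is an absolute constant $M$ such that, for reduced $p/q\in(0,\frac12)$,

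$$qh\le\tfrac14\quad\Longrightarrow\quad|x-p/q|\ge\frac1{Mq^2}.\tag{30}$$

Write $|x-p/q|=\theta/q^2$, and suppose $\theta\le\frac13$. Then $x\le x^*$, so $(x^*,h)$ satisfies the constraint. By minimality, the integral in Eq. (25) is at most $10/q$. Its integrand is nonnegative.

Let $1/(4q)\le\ell\le1/(2q)$. The points $z$ with $qz\bmod1\in[\frac58,\frac78]$ have measure $\frac14$. Their orbits avoid $[0,\ell)$ for $|j|<q/(8\theta)$, so $N\ell\ge1/(32\theta)$ there. Elsewhere use $\log(N\ell)\ge-1/(N\ell)$, whose integral is at least $-1$. We obtain

$$\frac1{4q}\left(\frac14\log\frac1{32\theta}-1\right)\le\frac{10}q .$$

This bounds $\theta$ from below and proves Eq. (30).

*The function $f$ grows slowly just to the right of $\alpha$.* If $h>0$, then

$$f(\alpha+h)-f(\alpha)=O\!\left(h\log\frac1h\right).\tag{31}$$

Let $p_j/q_j$ be the convergents of $x=[0;2,a_2,a_3,\ldots]$. Equations (22) and (28) give $\delta>\sqrt\epsilon\ge\sqrt h$, so $q_2\le1/\delta\le h^{-1/2}$. Whenever $j\ge2$ and $q_j\le1/(4h)$, Eq. (30) shows that the expansion continues and that $q_{j+1}\le Mq_j$.

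Since $h\le\epsilon$ is small, the last index $j$ with $q_j\le1/(4h)$ is at least 3. One of the convergents with index $j-1$ or $j$ exceeds $x$, and its denominator lies between $1/(4M^2h)$ and $1/(4h)$. For this convergent, $A(x^*,0)\ge A(x,0)=\alpha+h$. Equation (26) gives Eq. (31).

*Small values of $h$ are rare.* Consider the minimizers with $h\le2^{-k}$, and put $Q=(2^{k-1}/M)^{1/2}$. Any irrational in $(\frac13,\frac12)$ within $2^{-k}$ of one of their $x$ values stays at least $1/(2Mq^2)$ from every $p/q\in(0,\frac12)$ with $q\le Q$. Its convergents thus obey $q_{j+1}\le2Mq_j$ whenever $j\ge2$ and $q_j\le Q$.

Such a number either has $q_2>\sqrt Q$, or has $\Omega(k)$ consecutive partial quotients $a_3,a_4,\ldots$ all at most $2M$. The first event has measure $O(Q^{-1/2})$. The second has measure exponentially small in $k$, because each partial quotient, conditioned on its predecessors, equals $t$ with probability at least $1/(3t^2)$ [14].

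For some $\gamma>0$, these $x$ values are therefore covered by $O(2^{(1-\gamma)k})$ intervals of length $2^{-k-1}$. Since $\alpha=\frac12+x(1-x)-h$, the same is true of the corresponding values of $\alpha$. In particular, the $\alpha$ with $h=0$ form a null set.

Finally, consider the $\alpha$ with $2^{-k-1}<h\le2^{-k}$. Discard the covering intervals that contain none, and shorten each other one so that it starts at the infimum of those it contains. By Eq. (31) and continuity, $f$ increases by $O(k2^{-k})$ across each interval. The integral of $f'$ over an interval is at most this increase, so

$$\int_{\alpha_1}^{3/4}f'\le\sum_kO\!\left(2^{(1-\gamma)k}\,k\,2^{-k}\right)<\infty .$$

This proves Eq. (21).

## VI. Discussion and Conclusion

We asked how far the approximate bounds of Ref. [2] can be improved. The table collects the answers, to leading order in $P$, for $\tau\sim\alpha P$.

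| Range of $\alpha$ | Least $\mathbf T/P$ | Greatest $\mathbf T/(P\log P)$ |
|---|---|---|
| $0<\alpha<\frac14$ | $\alpha$ | $\alpha$ |
| $\frac14\le\alpha\le\frac12$ | bounds only: Eqs. (6), (29) | $\alpha$ |
| $\frac12<\alpha\le\alpha_1$ | bounds only: Eqs. (6), (29) | $\frac19(3\alpha+2-\sqrt{12\alpha-5})$ |
| $\alpha_1<\alpha<\frac34$ | $f(\alpha)$ | $\frac19(3\alpha+2-\sqrt{12\alpha-5})$ |

Three thresholds appear. Below $P/4$, an observer can spend nearly all of its wait with just one bit of uncertainty, and above $P/4$ it cannot. Past $P/2$, the greatest possible uncertainty abruptly loses four ninths of its value. As $\tau$ approaches $3P/4$, the least possible $\mathbf T/P$ diverges. By Eqs. (20) and (21), that divergence comes entirely from a singular continuous function, a devil's staircase. No piecewise smooth lower bound can be optimal there.

Several questions remain. First, we have not computed $\alpha_1$, and we have not determined the limit of $F_P(\alpha)$ for $\frac14\le\alpha\le\alpha_1$. We conjecture that it equals $f(\alpha)$ there too. Second, what is the Hausdorff dimension of the singular part of $df$? Third, the $\tau$-maximizers of Sec. IV A lie at the corner of the limit shape, where $\epsilon$ is of order $1/P$. Equation (18) remains valid when $\epsilon$ shrinks with $P$, but we have shown it to be sharp only for fixed $\epsilon$.

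## References

1. J. P. Crutchfield and D. P. Feldman, Regularities unseen, randomness observed: Levels of entropy convergence, *Chaos* **13**, 25 (2003).
2. D. P. Feldman and J. P. Crutchfield, Synchronizing to periodicity: The transient information and synchronization time of periodic sequences, arXiv:nlin/0208040.
3. J. P. Crutchfield, C. J. Ellison, R. G. James, and J. R. Mahoney, Synchronization and control in intrinsic and designed computation, arXiv:1007.5354.
4. N. F. Travers and J. P. Crutchfield, Exact synchronization for finite-state sources, arXiv:1008.4182.
5. M. Morse and G. A. Hedlund, Symbolic dynamics, *Amer. J. Math.* **60**, 815 (1938).
6. J.-P. Borel and C. Reutenauer, On Christoffel classes, *RAIRO Theor. Inform. Appl.* **40**, 15 (2006).
7. N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* **16**, 109 (1965).
8. N. B. Slater, Gaps and steps for the sequence $n\theta$ mod 1, *Proc. Cambridge Philos. Soc.* **63**, 1115 (1967).
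9. P. Alessandri and V. Berthé, Three distance theorems and combinatorics on words, *Enseign. Math.* **44**, 103 (1998).
10. S. Marmi, P. Moussa, and J.-C. Yoccoz, The Brjuno functions and their regularity properties, *Comm. Math. Phys.* **186**, 265 (1997).
11. C. Carminati and S. Marmi, Linearization of germs: Regular dependence on the multiplier, arXiv:0801.2844.
12. M. Balazard and B. Martin, Sur le minimum de la fonction de Brjuno, arXiv:2002.04471.
13. A. Bakhtawar, C. Carminati, and S. Marmi, Global and local minima of $\alpha$-Brjuno functions, arXiv:2401.17679.
14. A. Ya. Khinchin, *Continued Fractions* (University of Chicago Press, 1964).
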